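# Oracle Inequalities and Minimax Regret for the Group Nonnegative Garrote with Correlated Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The group nonnegative garrote rescales the least squares fit of each of $J$ factors. With orthogonal factors it is a blockwise James–Stein estimate, and learning the best scales costs about $2\sigma^2$ per factor. We ask what this cost becomes when the factors are correlated. For Gaussian regression with known variance $\sigma^2$ and any design of full column rank, we show that a suitably weighted garrote has expected squared error within $3J\sigma^2$ of an oracle that knows the true mean and picks the scales after seeing the data. For factors of a common size of at least three, the bound is $2J\sigma^2$, exactly as in the orthogonal case. When every factor has size at least three, the $C_p$ rule of Yuan and Lin also has regret of order $J\sigma^2$, uniformly over designs. Finally, when $J$ is fixed and the factor sizes grow faster than the variance inflation factors, we find the exact asymptotic minimax regret and show that the untuned garrote attains it. The constant is largest for orthogonal designs.

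**Key words:** ANOVA, James–Stein estimator, Minimax regret, Nonnegative garrote, Oracle inequality.

# 1 Introduction

A factor with many levels spends many degrees of freedom, and its fitted effect can usually be improved by shrinkage. The right amount differs from factor to factor and has to be learned from the data. In a balanced ANOVA each factor can be treated separately, and the price of learning is known to be a small constant. Most observational layouts are unbalanced, however, and the components of an additive model are rarely orthogonal. This paper studies the price of learning in such designs.

Let

$$Y=\mu+\epsilon,\qquad \mu=\sum_{j=1}^J X_j\beta_j,\qquad \epsilon\sim N_n(0,\sigma^2I),\tag{1.1}$$

where $X_j$ has $p_j$ columns. Write $p=\sum p_j$ and $p_*=\min p_j$. Throughout, $X=(X_1,\dots,X_J)$ has full column rank, and $\sigma^2$ is known unless stated otherwise. An intercept can be projected out beforehand.

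Let $b$ be the least squares estimate of $\beta$, and put $Z_j=X_jb_j$ and $Z=(Z_1,\dots,Z_J)$. Extending Breiman (1995), Yuan and Lin (2006) defined the group nonnegative garrote as the fit $Zd(\lambda)$, where

$$d(\lambda)=\arg\min_{d\ge0}\ \frac12\|Y-Zd\|^2+\lambda\sum_jp_jd_j.\tag{1.2}$$

We measure a vector of scales by the loss $L(d)=\|Zd-\mu\|^2$, and a rule $\hat d=\hat d(Y)\ge0$ by its regret

$$R(\hat d,\beta)=E\Big\{L(\hat d)-\min_{d\ge0}L(d)\Big\}.\tag{1.3}$$

The minimum is inside the expectation. On every data set, therefore, the oracle does at least as well as least squares, the positive-part James–Stein estimate and the best point of the garrote path.

When the factors are orthogonal, (1.2) applies a positive-part James–Stein rule to each of them. Donoho and Johnstone (1995) showed that this rule, with the classical constant, has risk within $2\sigma^2$ of the best fixed multiple of the data. Their inequality underlies blockwise methods such as that of Cai (1999). Tibshirani and Rosset (2019) studied its $C_p$ version, and Goldenshluger and Tsybakov (2001) treated coefficients whose covariance is close to the identity. For the garrote with correlated predictors, Yuan and Lin (2007) proved consistency of the path, and Xiong (2010) derived the choice $\lambda=\sigma^2$ from $C_p$.

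General results on combining linear estimates do not settle our question. They either work with symmetric or symmetrized smoothers (Leung and Barron, 2006; Dalalyan and Salmon, 2012), or have remainders that grow with operator norms (Bellec, 2018). Here $Z_j=H_jY$, where $H_j$ is an oblique projection. Its squared operator norm is the largest variance inflation factor of the $j$th factor, which can be arbitrarily large. One might expect the regret to grow accordingly.

We show that it does not. A garrote with slightly modified weights has regret at most $3J\sigma^2$ in every model (1.1), and no rule has worst-case regret below $J\sigma^2$. If $p_*\ge3$, the estimate (1.2) at $\lambda=\sigma^2$ has regret at most $\{2+7/(p_*-2)\}J\sigma^2$. Under the same condition we prove a guarantee for the $C_p$ criterion that Yuan and Lin derived for orthonormal designs and supported elsewhere by simulation. For fixed $J$ and variance inflation of smaller order than $p_*$, the minimax regret is $\{\nu(X)+o(1)\}\sigma^2$ for an explicit $\nu(X)\in[J+1,2J]$, and the garrote attains it. In this regime correlation can only lower the price of learning the scales.

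Section 2 gives the oracle inequality, Section 3 treats the choice of $\lambda$, and Section 4 the minimax regret. Two-way layouts are considered in Section 5, and Section 6 contains a discussion. Proofs not given in the text are in the appendix.

# 2 An Oracle Inequality

For $B\subset\{1,\dots,J\}$, let $Q_B$ be the orthogonal projection onto the part of the column space of $X$ that is orthogonal to all $X_k$, $k\notin B$. Then $SS_j=\|Q_{\{j\}}Y\|^2$ is the sum of squares for factor $j$ adjusted for all other factors. The matrix $Z$ has rank $J$ almost surely, and we write $N=(Z'Z)^{-1}$. Our starting point is that $N$ cannot be made large by collinearity.

**Proposition 2.1** *For every $v\in R^J$ and every $j$,*

$$\|Zv\|^2\ge v_j^2\,SS_j.\tag{2.1}$$

*Hence $N_{jj}\le1/SS_j$, and $\sigma^2EN_{jj}\le1/(p_j-2)$ if $p_j\ge3$.*

Indeed, $Q_{\{j\}}Z_k=0$ for $k\ne j$, and $\sum_kZ_k$ is the projection of $Y$ onto the column space of $X$. So $Q_{\{j\}}Zv=v_jQ_{\{j\}}Y$, which gives (2.1). The other claims follow because $N_{jj}=\max_{v\neq0}v_j^2/\|Zv\|^2$, and $SS_j/\sigma^2$ is a noncentral $\chi^2_{p_j}$ variable whatever the design.

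Define weights $w_j$ and constants $g_j$ by

$$(w_j,g_j)=\begin{cases}\big(p_j-1,\ 2+1/(p_j-2)\big),&p_j\ge3,\\ (0,\ p_j),&p_j\le2.\end{cases}$$

**Theorem 2.1** *In any model (1.1) there is a random vector $\xi$ with*

$$E\|\xi\|^2\le\sigma^2\sum_jg_j\le3J\sigma^2$$

*such that, almost surely,*

$$\|Y-Zd\|^2+2\sigma^2w'd=\|\mu+\xi-Zd\|^2+C\qquad\text{for all }d\in R^J,\tag{2.2}$$

*where $C$ does not depend on $d$. If $\hat d$ minimizes the left side over a nonempty closed convex set $\mathcal D\subset R^J$, then*

$$L(\hat d)\le\min_{d\in\mathcal D}L(d)+\|\xi\|^2.\tag{2.3}$$

*In particular, $\mathcal D=[0,\infty)^J$ gives $R(\hat d,\beta)\le\sigma^2\sum g_j$ for all $\beta$.*

The identity (2.2) explains the role of the penalty. Although $Z$ has only $J$ columns, they are built from the response, and at $\beta=0$ their span captures noise of expected squared length $p\sigma^2$. The linear penalty cancels all but about $2J\sigma^2$ of it. Since $\mathcal D$ is arbitrary, the theorem also covers heredity constraints of the kind used by Yuan, Joseph and Zou (2009).

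Estimating the variance adds a term that is also free of the design.

**Corollary 2.1** *Suppose $n>p$, and replace $\sigma^2$ in the criterion (2.2) by the residual mean square of the full model. Then*

$$EL(\hat d)\le E\min_{d\in\mathcal D}L(d)+\sigma^2\Big\{\sum_jg_j+\frac{2(p+J)}{n-p}\Big\}.$$

# 3 Tuning

We now return to the weights $p_j$ in (1.2). A single value of $\lambda$, fixed in advance, competes with the whole path.

**Theorem 3.1** *Consider model (1.1) with any $\beta$.*

*(i) If $p_*\ge3$, the regret of $d(\sigma^2)$ is at most $\{2+7/(p_*-2)\}J\sigma^2$.*

*(ii) If $p_1=\dots=p_J=q\ge3$, the regret of $d(\lambda)$ at $\lambda=\sigma^2(q-2)/q$ is at most $2J\sigma^2$.*

*(iii) For arbitrary factor sizes, $EL(d(\sigma^2))\le E\min_{d\in[0,1]^J}L(d)+6J\sigma^2$.*

For $J=1$, part (ii) implies the inequality of Donoho and Johnstone (1995). It extends that inequality to correlated factors of equal size with no change in the constant.

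Yuan and Lin (2006) choose $\lambda$ by minimizing

$$C_p(\lambda)=\frac{\|Y-Zd(\lambda)\|^2}{\sigma^2}-n+2\Big\{2\sum_jI(d_j(\lambda)>0)+\sum_j(p_j-2)d_j(\lambda)\Big\}.\tag{3.1}$$

They proved that the term in braces is unbiased for the degrees of freedom when $X$ is orthonormal. The next result needs no such assumption.

**Theorem 3.2** *Suppose $p_*\ge3$ and put $h=1/(p_*-2)$. Let $\hat\lambda$ be any choice with $C_p(\hat\lambda)\le C_p(\sigma^2)$, for example a minimizer of (3.1). Then for all $\beta$,*

$$R(d(\hat\lambda),\beta)\le\Big(2\sqrt{1+4h}+\sqrt{2+4h}\Big)^2J\sigma^2\le48J\sigma^2.$$

The first constant tends to $(2+\sqrt2)^2<12$ as $p_*$ grows. We do not claim that it is sharp.

# 4 Minimax Regret

Could another way of choosing the scales do better? Let

$$R^*(X)=\inf_{\hat d}\sup_\beta R(\hat d,\beta),$$

where the infimum is over all measurable rules. The order of this quantity is the same for all designs.

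**Theorem 4.1** *For every $X$ of full column rank, $J\sigma^2\le R^*(X)\le3J\sigma^2$.*

To identify the constant, let $D=\mathrm{diag}(p_1,\dots,p_J)$ and define

$$\Omega_{jk}=tr(H_j'H_k),\qquad \nu(X)=J+tr(D\Omega^{-1}).\tag{4.1}$$

In terms of the blocks of $G=X'X$, we have $\Omega_{jk}=tr\{G_{jk}(G^{-1})_{kj}\}$. Neither $\Omega$ nor $\nu$ depends on the bases chosen for the factors.

**Proposition 4.1** *We have $\Omega\succeq D$ and $J+1\le\nu(X)\le2J$. Moreover, $\nu(X)=2J$ if and only if the factors are mutually orthogonal.*

When all $p_j=1$, the first assertion is Fiedler's (1961) inequality for the Hadamard product of $G$ and $G^{-1}$.

Let $\kappa=\max_j\|H_j\|^2$, where $\|\cdot\|$ is the operator norm. Equivalently, $\kappa=1/(1-\rho^2)$, where $\rho$ is the largest canonical correlation between one factor and the remaining ones.

**Theorem 4.2** *Fix $J$ and consider any sequence of full rank designs with $\kappa/p_*\to0$. Then*

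$$R^*(X)=\{\nu(X)+o(1)\}\sigma^2\qquad\text{and}\qquad\sup_\beta R(d(\sigma^2),\beta)=\{\nu(X)+o(1)\}\sigma^2.$$

Under this condition the garrote at $\lambda=\sigma^2$ is asymptotically minimax for the design at hand, so no method of tuning can lower its worst-case regret by more than $o(\sigma^2)$. Orthogonal designs have $\kappa=1$ and $\nu=2J$. The constant 2 in Theorem 3.1(i) and (ii) therefore cannot be reduced, by the garrote or by any other rule.

# 5 Example

Consider an additive two-way layout with cell counts $n_{ik}$. Once the intercept is removed, the design has full rank exactly when the layout is connected. The canonical correlations $\rho_l$ between rows and columns are the singular values of the matrix $(n_{ik}/\sqrt{n_{i\cdot}n_{\cdot k}})$, omitting the leading value one.

Put $T=\sum_l\rho_l^2/(1-\rho_l^2)$. Then $\Omega_{jj}=p_j+T$ and $\Omega_{12}=-T$, so

$$\nu(X)=3+\frac1{1+T(1/p_1+1/p_2)}.$$

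This equals 4 for proportional cell counts and decreases towards 3 as the imbalance grows.

For an extreme case, take $q+1\ge4$ rows and columns. Observe only the cells $(i,i)$ and $(i,i+1)$, once each, with indices modulo $q+1$. Here $\rho_1=\cos\{\pi/(q+1)\}$, so $\kappa$ is of order $q^2$ and Theorem 4.2 does not apply. A remainder proportional to $\kappa\sigma^2$ would exceed the entire risk $2q\sigma^2$ of least squares for large $q$. Theorem 3.1(ii) nevertheless bounds the regret by $4\sigma^2$.

# 6 Discussion

The garrote is built on the full least squares estimate, which is unstable under collinearity. Our results separate two possible consequences of this instability. The best rescaling of the $Z_j$ may be poor, in which case refitting a submodel or using the group LASSO may do much better; the oracle in (1.3) includes neither. The cost of finding that rescaling, on the other hand, remains of order $\sigma^2$ per factor.

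Since $b\sim N(\beta,\sigma^2G^{-1})$ and $G$ is arbitrary, the results apply to blockwise shrinkage of any Gaussian vector with known nonsingular covariance under Mahalanobis loss. The proofs use normality, full rank and this particular loss. It remains open whether the exact bound $2J\sigma^2$ holds for unequal sizes $p_j\ge3$ with the weights $p_j-2$.

# APPENDIX

By rescaling we take $\sigma=1$. Let $P$ and $P_Z$ be the orthogonal projections onto the column spaces of $X$ and $Z$, and let $\mathcal K=\{Zd:d\ge0\}$. Note that $Z\mathbf 1=PY$.

We begin with two lemmas. The first is the standard inequality for least squares over a convex set.

**Lemma A.1** *Let $y,x\in R^n$ and $t\in R^J$, and let $\hat d$ minimize $\|y+x-Zd\|^2+2t'd$ over a convex set $\mathcal D$. Then for all $d\in\mathcal D$,*

$$\|Z\hat d-y\|^2+2t'\hat d\le\|Zd-y\|^2+2t'd+\|x\|^2.$$

*Proof of Lemma A.1* By the first order condition, the objective at $d$ exceeds its minimum by at least $\|Z(\hat d-d)\|^2$. Expanding the squares gives the claim with $\|x\|^2$ replaced by $2x'Z(\hat d-d)-\|Z(\hat d-d)\|^2$, which is at most $\|x\|^2$. ∎

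The second lemma integrates by parts as in Stein (1981), but in the radial variables only. For a single factor, the radial viewpoint and the constant $p-1$ appear in the geometric account of Stein shrinkage; see Brown and Zhao (2012).

**Lemma A.2** *Suppose $p_*\ge3$, and let $\zeta=ZNw$ and $\xi=P_Z\epsilon-\zeta$. Then, for any fixed $a\in R^J$,*

$$E\|\xi\|^2=J+\sum_jw_jEN_{jj},\tag{A.1}$$

$$E(\xi'ZNa)=-\sum_ja_jEN_{jj},\tag{A.2}$$

$$E\|\zeta\|^2\le\sum_j\frac{w_j^2}{w_j-1}.\tag{A.3}$$

*Proof of Lemma A.2* The density of $b$ is proportional to $\exp(-\|Xb-\mu\|^2/2)$. Write $b_j=r_ju_j$ with $r_j>0$ and $\|u_j\|=1$. Put $U=(X_1u_1,\dots,X_Ju_J)$ and $V=U'U$. Given $u=(u_1,\dots,u_J)$, the vector $r$ has density

$$f(r)\propto\prod_jr_j^{w_j}\exp(-\|Ur-\mu\|^2/2).$$

Let $a/r$ denote coordinatewise division. Since $Ur-\mu=P\epsilon$,

$$s=-\nabla\log f=U'(Ur-\mu)-w/r=U'\epsilon-w/r.$$

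From $Z=U\,\mathrm{diag}(r)$ we obtain

$$\xi=UV^{-1}s,\qquad ZNa=UV^{-1}(a/r),\qquad N_{jj}=(V^{-1})_{jj}/r_j^2.$$

Let $\phi$ be a linear combination of the functions $1$, $r_k$ and $1/r_k$. Because every $w_k\ge2$, the product $f\phi$ vanishes as $r_j\to0$ or $\infty$, and both $fs_j\phi$ and $f\,\partial\phi/\partial r_j$ are integrable. Hence $E(s_j\phi\mid u)=E(\partial\phi/\partial r_j\mid u)$. In particular,

$$E(ss'\mid u)=V+\mathrm{diag}\{w_jE(r_j^{-2}\mid u)\},\qquad E(s_j/r_k\mid u)=-I(j=k)\,E(r_j^{-2}\mid u).$$

Now $\|\xi\|^2=s'V^{-1}s$ and $\xi'ZNa=s'V^{-1}(a/r)$. Taking expectations gives (A.1) and (A.2), all terms being finite by Proposition 2.1.

Finally, $P_Z\epsilon=\xi+\zeta$, so (A.1) and (A.2) with $a=w$ give

$$p=E\|P\epsilon\|^2\ge E\|P_Z\epsilon\|^2=J-\sum_jw_jEN_{jj}+E\|\zeta\|^2.$$

Since $p-J=\sum w_j$ and $EN_{jj}\le1/(w_j-1)$, (A.3) follows. ∎

We shall also use the lemma in reduced models. Let $B$ be a set of factors, each of size at least three. Then

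$$Q_BY=\sum_{j\in B}Q_BX_j\beta_j+Q_B\epsilon$$

is a full rank model of the form (1.1) in the range of $Q_B$. Its least squares estimates are the same $b_j$, $j\in B$, so its fitted components are $Q_BZ_j$. Let $\xi_B$ and $\zeta_B$ be the vectors of Lemma A.2 for this model, or zero if $B$ is empty. Both lie in the range of $Q_B$, and therefore

$$Z_j'\zeta_B=w_jI(j\in B),\qquad Z_j'\xi_B=Z_j'Q_B\epsilon-w_jI(j\in B),\qquad j=1,\dots,J.\tag{A.4}$$

*Proof of Theorem 2.1* Take $B=\{j:p_j\ge3\}$ and $\xi=\xi_B+(P-Q_B)\epsilon$. The two terms are orthogonal. By (A.1) and Proposition 2.1 in the reduced model,

$$E\|\xi\|^2\le\sum_{j\in B}\Big(1+\frac{p_j-1}{p_j-2}\Big)+\sum_{j\notin B}p_j=\sum_jg_j.$$

By (A.4), $Z'\xi=Z'\epsilon-w$. The two sides of (2.2) thus have the same linear and quadratic terms in $d$, which proves (2.2). Lemma A.1 with $y=\mu$, $x=\xi$ and $t=0$ gives (2.3). ∎

*Proof of Corollary 2.1* With $B$ as in the preceding proof, the identity (2.2) for the new criterion holds with $\xi$ replaced by $\xi-(\hat\sigma^2-1)\zeta_B$. The residual mean square $\hat\sigma^2$ is independent of $(\xi,\zeta_B)$, with mean one and variance $2/(n-p)$. By (A.3),

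$$E\|\zeta_B\|^2\le\sum_{j\in B}\{p_j+1/(p_j-2)\}\le p+J.$$

The result follows from Lemma A.1. ∎

*Proof of Theorem 3.1* Suppose first that $p_*\ge3$. Let $\eta=ZN\mathbf 1$, the shortest vector satisfying $Z'\eta=\mathbf 1$. Put $w_*=p_*-1$ and $B(x)=\{j:w_j\le x\}$, and define

$$\tilde\eta=\int_{w_*}^\infty\zeta_{B(x)}\,x^{-2}\,dx.$$

By (A.4), $Z_j'\tilde\eta=w_j\int_{w_j}^\infty x^{-2}dx=1$ for every $j$, so $\|\eta\|\le\|\tilde\eta\|$. By (A.3), $E\|\zeta_{B(x)}\|^2\le Jxw_*/(w_*-1)$. Minkowski's inequality now gives

$$E\|\eta\|^2\le\frac{Jw_*}{w_*-1}\Big(\int_{w_*}^\infty x^{-3/2}dx\Big)^2=\frac{4J}{p_*-2}.\tag{A.5}$$

Replacing $w$ by $w\pm\mathbf 1$ in (2.2) replaces $\xi$ by $\xi\mp\eta$. By (A.1) and (A.2),

$$E\|\xi-\eta\|^2=J+\sum_j(p_j+1)EN_{jj}+E\|\eta\|^2,\tag{A.6}$$

$$E\|\xi+\eta\|^2=J+\sum_j(p_j-3)EN_{jj}+E\|\eta\|^2.\tag{A.7}$$

In (i) the weights are $w+\mathbf 1$, so Lemma A.1 bounds the regret by (A.6). Proposition 2.1 and (A.5) give the stated constant.

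In (ii) the weights are $w-\mathbf 1$, and the regret is bounded by (A.7). Here $\eta=\zeta/(q-1)$, so (A.3) gives $E\|\eta\|^2\le J/(q-2)$. Thus (A.7) is at most $J+J(q-3)/(q-2)+J/(q-2)=2J$.

For (iii), apply Lemma A.1 with the vector $\xi$ of Theorem 2.1 and $t_j=p_j-w_j\ge0$. For $d\in[0,1]^J$ this gives $L(d(1))\le L(d)+2\sum t_j+\|\xi\|^2$. Since $g_j+2t_j\le6$ for every factor size, the claim follows. ∎

*Proof of Theorem 3.2* Let $x=\xi+\eta$ and $y=\mu+x$. Up to a term free of $\lambda$,

$$C_p(\lambda)=\|y-Zd(\lambda)\|^2+4\sum_jI(d_j(\lambda)>0).$$

Let $m_y$ and $m_\mu$ be the projections of $y$ and $\mu$ onto $\mathcal K$, and write $\hat m=Zd(\hat\lambda)$. The fit $Zd(1)$ is the projection of $y-2\eta$ onto $\mathcal K$. Hence Lemma A.1 gives $\|y-Zd(1)\|^2\le\|y-m_y\|^2+4\|\eta\|^2$. Since $C_p(\hat\lambda)\le C_p(1)$,

$$\|y-\hat m\|^2\le\|y-m_y\|^2+\Delta^2,\qquad\text{where }\Delta^2=4J+4\|\eta\|^2.$$

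Every $m\in\mathcal K$ satisfies $\|y-m\|^2\ge\|y-m_y\|^2+\|m-m_y\|^2$. Consequently $\|\hat m-m_y\|\le\Delta$, and

$$\begin{aligned}\|\hat m-\mu\|^2-\|m_\mu-\mu\|^2&=\|y-\hat m\|^2-\|y-m_\mu\|^2+2x'(\hat m-m_\mu)\\&\le\Delta^2-\|m_\mu-m_y\|^2+2\|x\|(\Delta+\|m_\mu-m_y\|)\\&\le(\Delta+\|x\|)^2.\end{aligned}$$

By (A.5), (A.7) and Proposition 2.1, $E\Delta^2\le4J(1+4h)$ and $E\|x\|^2\le J(2+4h)$. Minkowski's inequality gives the first bound, and $h\le1$ gives the second. ∎

In the remaining proofs we identify the column space of $X$ with $R^p$ and write $Y$ and $\epsilon$ for $PY$ and $P\epsilon$. The discarded residual is independent of everything else, so in the lower bounds we may condition on it.

We use two facts. First, by Pythagoras,

$$L(\hat d)-\min_{d\ge0}L(d)=\|Z\hat d-P_Z\mu\|^2-\mathrm{dist}^2(P_Z\mu,\mathcal K).\tag{A.8}$$

Second, for $\alpha>0$ and $e=\mu-\alpha Y$,

$$\mathrm{dist}^2(P_Z\mu,\mathcal K)\le\|P_Ze\|^2\,I\big(\|P_Ze\|^2>\alpha^2\min_jSS_j\big).\tag{A.9}$$

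To see this, write $P_Z\mu=Z(\alpha\mathbf 1+v)$ with $Zv=P_Ze$. The distance is at most $\|Zv\|$ because $\alpha Y\in\mathcal K$. It vanishes when all $|v_j|\le\alpha$, and by (2.1) this holds whenever the indicator is zero.

*Proof of Theorem 4.1* The upper bound is Theorem 2.1. For the lower bound, take the prior $\mu\sim N_p(0,\gamma I)$ and $\alpha=\gamma/(1+\gamma)$. Then $e\sim N_p(0,\alpha I)$ is independent of $Y$. Thus $E\|Z\hat d-P_Z\mu\|^2\ge\alpha J$ for every rule, and $\|P_Ze\|^2\sim\alpha\chi^2_J$. Also $SS_j\sim(1+\gamma)\chi^2_{p_j}$, so the expectation of (A.9) tends to zero as $\gamma\to\infty$. The maximal regret is at least the Bayes regret, and (A.8) gives $R^*(X)\ge J$. ∎

*Proof of Proposition 4.1* On $R^p$ we have $\sum H_j=I$, $H_jH_k=I(j=k)H_j$ and $tr(H_j)=p_j$. For $A_v=\sum v_jH_j$ it follows that $v'\Omega v=\|A_v\|_F^2$ and $v'Dv=tr(A_v^2)$, where $\|\cdot\|_F$ is the Frobenius norm. Therefore

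$$v'(\Omega-D)v=\tfrac12\|A_v-A_v'\|_F^2\ge0.$$

The eigenvalues of $D\Omega^{-1}$ thus lie in $(0,1]$. One of them equals one, because $\Omega\mathbf 1=D\mathbf 1$. All of them equal one exactly when every $H_j$ is symmetric, which means that the factors are orthogonal. ∎

*Proof of Theorem 4.2* Since $\kappa\ge1$, we have $p_*\to\infty$. Put $\delta^2=J\kappa/p_*\to0$. By Proposition 4.1,

$$\|A_v\|^2\le J\kappa\|v\|^2\le\delta^2v'\Omega v=\delta^2\|A_v\|_F^2.$$

Let $F_i=A_{v_i}$, where $v_i$ is the $i$th column of $\Omega^{-1/2}$. The $F_i$ are orthonormal in the Frobenius inner product, and $\|\sum\theta_iF_i\|\le\delta\|\theta\|$ for all $\theta\in R^J$. Set

$$S_i=(F_i+F_i')/2,\qquad W=(F_1Y,\dots,F_JY)=Z\Omega^{-1/2}.$$

Then

$$\sum_i\|S_i\|_F^2=\frac12\sum_i\{1+tr(F_i^2)\}=\frac\nu2.\tag{A.10}$$

*Upper bound.* By (A.5), (A.6) and Proposition 2.1, the regret of $d(1)$ is at most $J+E\,tr(DN)+o(1)$, uniformly in $\beta$.

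Let $\Pi$ project onto the orthogonal complement of the span of $F_1\mu,\dots,F_J\mu$. Then $W'W\succeq W'\Pi W$, and the $(i,k)$ entry of the latter matrix is $\epsilon'F_i'\Pi F_k\epsilon$. Its mean is within $J\delta^2$ of $I(i=k)$, and its variance is at most $2\|F_i'\Pi F_k\|_F^2\le2\delta^2$. So $W'\Pi W\to I$ in probability, uniformly in $\beta$.

Since $N=\Omega^{-1/2}(W'W)^{-1}\Omega^{-1/2}$, it follows that $tr(DN)\le tr(D\Omega^{-1})+o(1)$ outside an event whose probability tends to zero uniformly. That event contributes $o(1)$ to the expectation, because $tr(DN)\le\sum p_j/SS_j$ has uniformly bounded second moment once $p_*\ge5$. Hence $\sup_\beta R(d(1),\beta)\le\nu+o(1)$.

*Lower bound.* We adapt the van Trees argument (Gill and Levit, 1995) to the random subspace spanned by $Z$. Fix $\gamma>0$. Fix also a continuously differentiable, compactly supported density $\pi$ on $R^J$ whose score has finite fourth moment. By dilation, its Fisher information $I_\pi=E\|\nabla\log\pi\|^2$ can be made as small as we wish.

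Draw $\theta$ from $\pi$, put $S_\theta=\sum\theta_iS_i$, and let

$$\mu\mid\theta\sim N_p(0,\gamma I+S_\theta).$$

This is eventually a valid prior, since $\|S_\theta\|\le\delta\|\theta\|$. Given $\theta$, the response is $N_p(0,\Sigma)$ with $\Sigma=(1+\gamma)I+S_\theta$, and

$$\mu\mid Y,\theta\sim N_p\big((I-\Sigma^{-1})Y,\ I-\Sigma^{-1}\big).\tag{A.11}$$

We first show that the last term of (A.8) is negligible. Take $\alpha=\gamma/(1+\gamma)$. By (A.11),

$$e=(1+\gamma)^{-1}S_\theta\Sigma^{-1}Y+\tilde e,$$

where, given $(Y,\theta)$, the vector $\tilde e$ is centered Gaussian with covariance at most $I$. Given $\theta$, the first term is centered Gaussian with expected squared length at most $\|S_\theta\|_F^2\le\|\theta\|^2$. Since $P_Z$ has rank $J$ and depends only on $Y$, the moment $E\|P_Ze\|^4$ is bounded. Moreover, $\min_jSS_j\to\infty$ in probability. The expectation of (A.9) therefore tends to zero.

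It remains to bound $E\|Z\hat d-P_Z\mu\|^2$ from below, and we may assume it finite. Let $\ell$ be the gradient in $\theta$ of the log joint density of $(Y,\theta)$, so that

$$\ell_i=\frac{\partial\log\pi}{\partial\theta_i}+\frac12\{Y'\Sigma^{-1}S_i\Sigma^{-1}Y-tr(\Sigma^{-1}S_i)\}.$$

Given $\theta$, the second term is a centered quadratic form in a standard normal vector, with a matrix of Frobenius norm at most one. Thus $E\|\ell\|^4$ is bounded. By (A.10),

$$E\|\ell\|^2=I_\pi+\frac12\sum_iE\,tr\{(\Sigma^{-1}S_i)^2\}=I_\pi+\frac{\nu}{4(1+\gamma)^2}+o(1).$$

Given $\theta$, the $(i,k)$ entry of $W'W$ has mean $(1+\gamma)I(i=k)+O(\delta)$ and variance $O(\delta^2)$. The Cauchy–Schwarz inequality then yields

$$E\|W\ell\|^2=(1+\gamma)I_\pi+\frac\nu{4(1+\gamma)}+o(1).\tag{A.12}$$

Since $E(\ell\mid Y)=0$, we have $E\{(Z\hat d)'W\ell\}=0$. Using $P_ZW=W$, then (A.11), and then integration by parts in $\theta_i$,

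$$\begin{aligned}E\{(Z\hat d-P_Z\mu)'W\ell\}&=-\sum_iE\{\ell_i\,Y'F_i'(I-\Sigma^{-1})Y\}\\&=\sum_iE(Y'F_i'\Sigma^{-1}S_i\Sigma^{-1}Y)\\&=\sum_iE\,tr(F_i'\Sigma^{-1}S_i)=\frac{\nu}{2(1+\gamma)}+o(1).\end{aligned}\tag{A.13}$$

The last step uses $tr(F_i'S_i)=\|S_i\|_F^2$ and (A.10). Combining (A.12) and (A.13) by Cauchy–Schwarz,

$$E\|Z\hat d-P_Z\mu\|^2\ge\frac{\nu^2}{(1+\gamma)\nu+4(1+\gamma)^3I_\pi}+o(1),$$

where the remainder does not depend on the rule. As $2\le\nu\le2J$, the fraction can be brought uniformly as close to $\nu$ as desired by choosing $\gamma$ and $I_\pi$ small. By (A.8), $R^*(X)\ge\nu-o(1)$. Together with the upper bound, this proves both assertions. ∎
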